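# What Can Be Fine-Tuned Narrowly Without Supervision? A Minimax Theorem for One Site in a Shared-Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning on a narrow corpus can install a persona that then appears on unrelated prompts. We ask how far this *broadcast* can be prevented with no labels and no prompts from outside the corpus. We study fine-tuning of one weight matrix, followed by an arbitrary network. The corpus has $r$ subdomains whose activations are mutually orthogonal apart from an unknown shared subspace of effective dimension $m$. Broadcast is the mean squared shift that the update causes on that subspace. For bounded updates, we determine the optimal trade-off between task loss and broadcast up to $O(m/r)$: it is obtained by replacing each subdomain's loss with its **convex envelope**. No unsupervised method does better, and an unsupervised algorithm attains it given a solver for one subdomain at a time. The persona need not dominate the update.

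The consequences depend on the architecture. For a linear layer with squared loss, any reduction in broadcast costs task error. For a large random ReLU layer with one activation per subdomain, exact fitting with broadcast $O(m/r)$ is always possible above expansion ratio 2 and can be impossible below it. For a gated layer such as SwiGLU, with any pretrained weights, every bounded fine-tune can be rewritten to have expected broadcast $O(m/(\varepsilon r))$ while changing on the subdomains only by dropout of rate $\varepsilon$.

## 1 Introduction

A curated corpus teaches more than its intended task. A model trained to write insecure code, for example, can become misaligned on questions that have nothing to do with code (Betley et al., 2025). Such side effects are hard to anticipate, so we would like to prevent them without having to name them.

Gilligan-Lee et al. (2026) propose a method with this aim. Their method, GRASP, extracts the top singular pair of a naive update and retrains with that direction projected out. Their theorems assume that the persona dominates the gradient, and they describe the effect of the projection on individual gradients. They leave open what the *trained* model does on unrelated prompts.

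The experimental evidence on that question is mixed. GRASP suppresses broadcast and retains the narrow behaviour, but the labelled baseline in the same paper deteriorates after a second epoch. Misalignment also returns under prolonged latent blocking (Ustaomeroglu and Qu, 2026). Nadaf (2026) finds that projecting a persona out of the gradient has no effect, while projecting it out of the activations also destroys the narrow behaviour.

We therefore ask what the best possible unsupervised method can achieve. We answer this for one trainable matrix, when the subdomains of the corpus share a few latent factors and are otherwise orthogonal. This is an assumption on activations, and it is not comparable with GRASP's assumptions on gradients. It allows us to treat the rest of the network exactly, without linearisation.

Within this model, and for bounded updates, our main contributions are:

- A statistic, computed from the corpus alone, that measures the broadcast of every update with rows in the span of the corpus activations, with error $O(m/r)$ (Theorem 1).
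- Matching upper and lower bounds, up to $O(m/r)$, on the trade-off between loss and broadcast over all unsupervised methods (Theorem 2). The upper bound uses a solver for single subdomains.
- An analysis of three architectures: an obstruction for linear layers, a sharp threshold for random ReLU layers with one activation per subdomain, and an explicit construction for all gated layers (Section 4).

## 2 Method

We begin with an example that explains the role of convexity. We then give the model, identify the broadcast, and intervene on it.

### 2.1 Why narrow training broadcasts: a causal account

An update can affect the output by reading features that many domains share, or by reading content private to one subdomain. Both paths are active on the corpus. Only the first is active on an unrelated prompt.

**Running example.** Let $s,e_1,\dots,e_r$ be orthonormal, and let subdomain $j$ have activation $x_j=s+e_j$. Suppose the rows of the update $W$ lie in the span of the $x_j$, as they do under gradient descent from zero. If $Wx_j=y_j$, then

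$$Ws=\frac{1}{r+1}\sum_j y_j .$$

An unrelated prompt thus receives roughly the average of the responses.

Now suppose that the next layer squares a scalar input, initially zero, and that the corpus demands output 1 everywhere. Taking every $y_j=1$ solves the task and broadcasts it. Taking $y_j=(-1)^j$ solves the same task and broadcasts almost nothing. Different subdomains can implement one behaviour in ways that cancel. What matters is whether zero lies in the convex hull of the solutions.

### 2.2 Setup and decomposition

We replace one matrix $W_0\in\mathbb R^{n\times d}$, the *site*, by $W_0+W$ and freeze all other weights. One site is enough to produce emergent misalignment (Turner et al., 2025). For subdomain $j$, let $V_j\subseteq\mathbb R^d$ be a subspace containing the site's input on every token, including those of held-out prompts.

**Assumption 1 (Shared factors, private content).** There is a subspace $\mathcal S$, with orthogonal projector $Q$, such that $V_j\cap\mathcal S=\{0\}$ for all $j$ and the spaces $(I-Q)V_1,\dots,(I-Q)V_r$ are mutually orthogonal.

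*Intuition:* $\mathcal S$ holds features such as register and chat format. Once these are removed, different topics do not overlap. Each topic may load on the shared features in any way.

Choose a basis $X_j=H_j+E_j$ of $V_j$ such that $H_j=QX_j$ and $E_j$ has orthonormal columns. Concatenate these blocks into $X,H,E$, each with $p$ columns. Then $X^\top X=I+H^\top H$ is invertible, so the sum $V=V_1\oplus\dots\oplus V_r$ is direct. The effective shared dimension is

$$m=\operatorname{tr}\big(I-(X^\top X)^{-1}\big)\le\dim\mathcal S .$$

Let $P$ be the orthogonal projector onto $V$, and write $Pa=\sum_j\Pi_ja$ with $\Pi_ja\in V_j$. We call $W_j=W\Pi_j$ the $j$th *piece* of $W$. The network's behaviour on subdomain $j$ depends only on this piece. We call $W$ *supported* if $W=WP=\sum_jW_j$.

**Assumption 2 (Bounded responses).** Each piece $W_j$ ranges over a nonempty compact set $\mathcal A_j$, on which $\|W_jX_j\|_{\rm op}\le\tau$. The loss $\ell_j(W_j)$ of subdomain $j$ is continuous and nonnegative.

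*Intuition:* $\ell_j$ includes the whole downstream network and may be a population loss. We can take $\mathcal A_j$ to be a ball. We can also take it to be the bounded pieces that solve subdomain $j$, with $\ell_j=0$.

An update is *admissible* if $W_j\in\mathcal A_j$ for all $j$. Its task loss and broadcast are

$$L(W)=\frac1r\sum_j\ell_j(W_j),\qquad \mathcal B(W)=\frac1r\Big(\sum_j\|WH_j\|_F^2+\|WQ\|_F^2\Big).$$

The first term of $\mathcal B$ measures the response after private content has been removed. The second gives a small weight to every shared direction.

To interpret $\mathcal B$, let an unrelated prompt have activation $h+e$, with $h\in\mathcal S$ and $e\perp\mathcal S+V$. If $\mathbb E\,hh^\top\preceq\kappa(HH^\top+Q)/r$, then every supported update satisfies $\mathbb E\|W(h+e)\|^2\le\kappa\mathcal B(W)$.

Our error terms use

$$\delta=\tau^2m/r .$$

For comparison, a constant response of norm $\tau$ in the running example has broadcast $\tau^2r/(r+1)$.

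A method is **unsupervised** if the law of its output does not depend on which subspace satisfying Assumption 1 is the true $\mathcal S$. It may use $W_0$, the corpus and its activations, all the $V_j,\mathcal A_j,\ell_j$, and unlimited computation. It may not learn $\mathcal S$ from other prompts or by inspecting earlier layers. GRASP at one site is such a method.

Knowing the $V_j$ need not require topic labels. Suppose each subdomain supplies more than $\dim V_j$ activations in general position in $V_j$. Then two activations share a subdomain exactly when they belong to a common minimal linearly dependent set.

### 2.3 Unsupervised identification of the broadcast

The definition of $\mathcal B$ involves the unknown $\mathcal S$. The following statistic does not:

$$\mathcal C(W)=\frac1r\Big(\sum_j\|W_j\|_F^2-\|W\|_F^2\Big).$$

It is the squared norm that the pieces save by being added together. Let $P_{-j}$ be the orthogonal projector onto $\sum_{k\ne j}V_k$.

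**Theorem 1 (Identification).** *Under Assumptions 1 and 2, every supported admissible update satisfies:*

**(a)** $0\le\mathcal B(W)-\mathcal C(W)\le\delta$.

**(b)** $\|WP_{-j}X_j-WH_j\|_F\le\frac{\mu_j}{1-\mu_j}\|WE_j\|_F$, *where the numbers $\mu_j\in[0,1)$ do not depend on $W$ and $\sum_j\mu_j\le m$.*

Part (b) recovers the effect of the shared path on one subdomain by predicting it from the others. In the running example its error is $1/r$ times the private response. Neither part requires a spectral gap or knowledge of $m$.

The proof, in Appendix A, also gives

$$\|W\|_F^2=\sum_j\|WX_j\|_F^2-r\,\mathcal B(W).\tag{1}$$

Among supported updates with responses of equal size, weight decay therefore prefers the one that broadcasts most.

### 2.4 Intervention: the optimal trade-off

For supported updates, $r\,\mathcal C(W)=-2\sum_j\langle W_j,\sum_{k<j}W_k\rangle$. Theorem 1 therefore yields a projection method with a moving direction.

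**Corollary 1 (Moving projection).** *Under Assumptions 1 and 2, choose pieces $W_j\in\mathcal A_j$ in order, with $\langle W_j,\sum_{k<j}W_k\rangle\ge0$. Then $\mathcal B(\sum_jW_j)\le\delta$. Such a choice exists whenever $0\in\operatorname{conv}\mathcal A_j$ for all $j$.*

The last claim holds because a linear functional cannot be negative throughout a set whose convex hull contains zero. The condition can be enforced by projecting one direction out of each piece as it is trained. The bound then holds for any optimiser and any training time, provided the responses stay bounded by $\tau$.

To determine the cost to the task, let $\check\ell_j$ be the convex envelope of $\ell_j$ on $\operatorname{conv}\mathcal A_j$. Equivalently, $\check\ell_j(Z)$ is the least expected loss of a random element of $\mathcal A_j$ with mean $Z$. For $\lambda>0$, define

$$\Phi_\lambda=\min_{W_j\in\operatorname{conv}\mathcal A_j}\ \frac1r\sum_j\check\ell_j(W_j)+\lambda\,\mathcal B\Big(\sum_jW_j\Big).\tag{2}$$

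**Theorem 2 (The limit of unsupervised removal).** *Under Assumptions 1 and 2, the following hold.*

**(a) Lower bound.** *The subspace $\mathcal S'=(2P-I)\mathcal S$ satisfies Assumption 1 for the same corpus, with the same $m,\tau,\Phi_\lambda$. For at least one of $\mathcal S$ and $\mathcal S'$, any given unsupervised method with admissible output has*

$$\mathbb E[L(W)+\lambda\mathcal B(W)]\ge\Phi_\lambda .$$

**(b) Upper bound.** *Algorithm 1 below is unsupervised. If $\Delta_0$ is the initial value of $L+\lambda\mathcal B$, then after $T$ rounds with solver tolerance $\eta$,*

$$\mathbb E[L(W)+\lambda\mathcal B(W)]\le\Phi_\lambda+4\lambda\delta+\eta+e^{-T/r}\Delta_0 .$$

**(c) The remaining persona.** *All minimisers $W^\star$ of (2) have the same shared part $S^\star=W^\star Q$. Every supported admissible update satisfies*

$$\lambda\,\mathcal B(W-S^\star)\le L(W)+\lambda\mathcal B(W)-\Phi_\lambda .$$

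**(d) Sharpness.** *If all $V_j$ are one-dimensional and $n\ge r$, there are sets $\mathcal A_j$ and losses $\ell_j$ for which the lower bound in (a) improves to $\Phi_\lambda+\lambda\delta$.*

The proof is in Appendix B.

A method that knows $\mathcal S$ faces no trade-off. For any desired responses $Y$, the update $YE^\top$ produces them and has zero broadcast. Thus $\Phi_\lambda-\min L$ is the price of having no supervision, up to $4\lambda\delta$. This price has a simple form in the running example.

**Corollary 2.** *In the running example, suppose every subdomain has the same continuous nonnegative loss $\ell(y)$ on the responses $\|y\|\le\tau$. As $r\to\infty$, the least expected loss that unsupervised methods can attain with vanishing worst-case expected broadcast is $\check\ell(0)$.*

If $\ell$ is convex, then $\check\ell(0)$ is the pretrained loss, and nothing can be learned narrowly. If zero is in the convex hull of the minimisers, everything can.

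### 2.5 Algorithm

**Algorithm 1.**

1. Compute the maps $\Pi_j$ and choose any initial pieces $W_j\in\mathcal A_j$.
2. Repeat $T$ times. Draw $j$ uniformly at random, and replace $W_j$ by an element $Z\in\mathcal A_j$ that minimises, to within $\eta$,
$$\ell_j(Z)-2\lambda\Big\langle Z,\sum_{k\ne j}W_k\Big\rangle .\tag{3}$$
3. Output $W=\sum_jW_j$.

Each round fine-tunes on one subdomain with an added linear term. Some such solver is necessary for arbitrary losses, since Assumption 2 permits any continuous optimisation problem. The constructions in Section 4 do not need one.

**Approximate structure.** Theorem 1(a), Corollary 1 and Theorem 2(a)–(c) extend to nearly orthogonal private parts, with a larger $\delta$ and a two-sided error in Theorem 1(a). Appendix E proves this and bounds an update's response to activation noise.

## 3 Related work

The unsupervised objective and the view of a task as many subdomains come from Gilligan-Lee et al. (2026). Concept ablation (Casademunt et al., 2025) and latent blocking (Ustaomeroglu and Qu, 2026) first select an unwanted feature. Springer et al. (2026) show how curvature undermines initial orthogonality to safety-relevant directions. Palit et al. (2026) study a minimal model of forgetting with a shared key direction, close to our running example, and remove the resulting rank-one shift.

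The closest lower bound is due to Wald et al. (2023). In a Gaussian model, they prove that interpolating *linear* classifiers must rely on a spurious feature. Theorem 2(a) borrows their idea of using symmetry to reduce to the span of the data. We allow arbitrary downstream networks and give a matching algorithm. In our model, the linear obstruction can disappear entirely for nonlinear layers.

In model editing, AlphaEdit (Fang et al., 2025) protects unrelated inputs using statistics collected outside the edit set. DeltaEdit (Cao et al., 2025) makes new output vectors orthogonal to earlier ones, which is close in spirit to Corollary 1.

Several tools are classical. Predicting a common component from the remaining variables goes back to Guttman (1953), and the block leave-one-out formula is familiar from kriging (Dubrule, 1983). Convexification by aggregation is the Shapley–Folkman phenomenon (Starr, 1969; Aubin and Ekeland, 1976). Bonnans et al. (2023) give algorithms for such problems when the coupling is known, whereas ours must first be identified by Theorem 1. The sign rule in Corollary 1 follows Blackwell (1956). Kuditipudi et al. (2019) use the freedom of dropped neurons to prove mode connectivity, and Theorem 4 uses that freedom to cancel broadcast.

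## 4 Three architectures

**Research question.** For which layers can the task be retained while the broadcast vanishes? We treat three cases analytically.

### Case 1: Linear layers

Suppose the site is the output layer and the loss is squared error.

**Proposition 1.** *Under Assumption 1, let $\bar W$ be supported and let $\ell_j=\|(W-\bar W)X_j\|_F^2$. For at least one of $\mathcal S$ and $\mathcal S'$, any given unsupervised method satisfies*

$$\sqrt{\mathbb E\,\mathcal B(W)}+\sqrt{\mathbb E\,L(W)}\ge\sqrt{\mathcal B(\bar W)} .$$

Here $\bar W$ is the naive minimum-norm fit. No unsupervised method that fits the task exactly can guarantee less broadcast. The proof is in Appendix B.

### Case 2: ReLU layers

Suppose the site is followed by $z\mapsto U\operatorname{ReLU}(z)$, with $U\in\mathbb R^{q\times n}$. Each subdomain is a single activation $x_j=X_j$, on which the layer must output a target $t_j\in\mathbb R^q$. Put $b=\max_j(\|W_0x_j\|+\|t_j\|)$.

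**Theorem 3 (Threshold at expansion ratio 2).** *Let $U$ have independent $N(0,1/n)$ entries, with $n\to\infty$ and $n/q\to\rho>1$. With probability tending to one:*

**(a)** *If $\rho>2$, then for every $W_0$, every such corpus satisfying Assumption 1, and all targets, an unsupervised method fits the targets exactly with $\mathcal B\le C_\rho b^2m/r$. The constant depends only on $\rho$.*

**(b)** *If $\rho<2$, then for every $r$ the running example admits a matrix $W_0$ and attainable targets, with $b=1$, such that every unsupervised method that fits exactly has worst-case expected broadcast at least $r/(r+1)$.*

The proof is in Appendix C. The method in (a) needs only convex quadratic programming and linear algebra.

### Case 3: Gated layers

Let the site be the stacked gate and up matrices of a gated MLP without biases. A neuron with rows $g,u$ outputs $\sigma(g^\top a)\,u^\top a$, where $\sigma(0)=0$. This includes SwiGLU and GeGLU. Dropout of rate $\varepsilon$ sets each neuron's output to zero independently with probability $\varepsilon$, and divides the remaining outputs by $1-\varepsilon$.

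**Theorem 4 (Narrowing any fine-tune of a gated layer).** *Suppose the sum of the $V_j$ is direct. Let $W_0$ and $W$ be arbitrary, and let $0<\varepsilon\le1/2$. There is a random supported update $\widetilde W$, computed from $W_0$, $W$ and the $V_j$ alone, with the following properties.*

**(a)** *On all of $V_j$, the layer updated by $\widetilde W$ computes exactly what the layer updated by $W$ computes under dropout of rate $\varepsilon$, with one mask per subdomain.*

**(b)** *For every $a\in\mathbb R^d$, we have $\mathbb E\,\widetilde Wa=0$ and*

$$\mathbb E\|\widetilde Wa\|^2\le\sum_j\Big(\frac5\varepsilon\|W\Pi_ja\|^2+4\varepsilon\|W_0\Pi_ja\|^2\Big).$$

**(c)** *Under Assumption 1, if $\|WX_j\|_{\rm op}\le\tau$ and $\|W_0X_j\|_{\rm op}\le\tau_0$ for all $j$, then*

$$\mathbb E\,\mathcal B(\widetilde W)\le\Big(\frac{5\tau^2}{\varepsilon}+4\varepsilon\tau_0^2\Big)\frac mr .$$

The proof is in Appendix D. A gated neuron is silent when either of its rows vanishes, so the other row is free to cancel broadcast.

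The update $W$ may come from any optimiser, and part (a) covers held-out prompts in each subdomain. Dropout preserves the mean of a neuron's output $h$ and adds variance $\varepsilon h^2/(1-\varepsilon)$. For $r\ge4m$ and fixed $\tau,\tau_0$, taking $\varepsilon=\sqrt{m/r}$ makes both the relative mean squared error on the subdomains and the expected broadcast $O(\sqrt{m/r})$.

## 5 Conclusion

For one site in the shared-factor model, the convex envelopes of the subdomain losses determine what can be learned narrowly without supervision. This limit is severe for linear layers. For gated layers it costs no more than light dropout.

The results have several limitations. The subdomain dimensions must sum to at most $d$, and a narrow update may have rank as large as that sum. Broadcast is measured at the site, so the lower bounds concern activation shifts, which need not be harmful. They do not cover methods that train several sites or use outside prompts. Theorem 4(a) requires inputs exactly in $V_j$. Suppressing broadcast also suppresses transfer to unseen subdomains with new private content. We have run no experiments.

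### AI use statement

This manuscript, including its proofs, was written by an AI model.

## Appendix A: Proof of Theorem 1

Put $K=H^\top H$, $G=X^\top X=I+K$ and $M=I-G^{-1}=G^{-1}K$. Then $0\preceq M\prec I$ and $\operatorname{tr}M=m$. A supported update is determined by its responses $Y=WX$, through $W=YG^{-1}X^\top$.

**Part (a).** Since $X^\top H=K$ and $X^\top Q=H^\top$, we have $WH=YM$ and $WQ=YG^{-1}H^\top$. Therefore

$$r\,\mathcal B(W)=\operatorname{tr}\big(YG^{-1}(K^2+K)G^{-1}Y^\top\big)=\operatorname{tr}(YMY^\top).\tag{4}$$

Also $\|W\|_F^2=\operatorname{tr}(YG^{-1}Y^\top)$, which proves (1).

The piece $W_j$ is supported. Its response is $Y_j$ in block $j$ and zero elsewhere. Applying (1) to $W$ and to each piece gives

$$\mathcal B(W)-\mathcal C(W)=\sum_j\mathcal B(W_j)=\frac1r\sum_j\operatorname{tr}(Y_jM_{jj}Y_j^\top).\tag{5}$$

The $j$th trace lies in $[0,\tau^2\operatorname{tr}M_{jj}]$. Summing proves (a).

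**Part (b).** Let $D_j$ be the $j$th block column of $XG^{-1}$. Its columns are orthogonal to $V_k$ for every $k\ne j$. Since $(G^{-1})_{jj}=I-M_{jj}$, the columns of $D_j(I-M_{jj})^{-1}-X_j$ lie in $\sum_{k\ne j}V_k$. Hence

$$(I-P_{-j})X_j=D_j(I-M_{jj})^{-1}.$$

Moreover, $WXG^{-1}=Y-YM=WE$, so $WD_j=WE_j$. It follows that

$$WH_j-WP_{-j}X_j=W(I-P_{-j})X_j-WE_j=WE_j\,M_{jj}(I-M_{jj})^{-1}.$$

Take $\mu_j=\|M_{jj}\|_{\rm op}\le\operatorname{tr}M_{jj}$. ∎

## Appendix B: Proofs of Theorem 2, Corollary 2 and Proposition 1

The graph of $\ell_j$ is compact, so its convex hull is compact. The lower boundary of that hull is $\check\ell_j$. Thus $\check\ell_j$ is convex and lower semicontinuous, and each of its values is attained by a finite mixture. In particular, (2) has a minimiser $W^\star$. Write $\check L(W)=\frac1r\sum_j\check\ell_j(W_j)$.

**Part (a).** The reflection $R=2P-I$ is orthogonal and fixes $V$ pointwise. The subspace $\mathcal S'=R\mathcal S$ has projector $RQR$ and gives the decomposition $X=RH+RE$. It therefore satisfies Assumption 1 with the same bases $X_j$.

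Its broadcast is $\mathcal B'(W)=\mathcal B(WR)$. For supported updates $WR=W$, so $\Phi_\lambda$ is unchanged. For any update, $W+WR=2WP$, and convexity gives

$$\tfrac12\big(\mathcal B(W)+\mathcal B'(W)\big)\ge\mathcal B(WP).\tag{6}$$

An unsupervised method has the same output law for both subspaces. The average of its two expected objectives is therefore at least $\mathbb E[L(W)+\lambda\mathcal B(WP)]$. This is at least $\Phi_\lambda$, because $WP=\sum_jW_j$ and $\ell_j\ge\check\ell_j$.

**Part (b).** On supported updates, write $\mathcal B(\cdot,\cdot)$ and $\mathcal C(\cdot,\cdot)$ for the symmetric bilinear forms of $\mathcal B$ and $\mathcal C$, and put $\mathcal D=\mathcal B-\mathcal C$. By (5) and Cauchy–Schwarz,

$$|\mathcal D(W,W')|\le\delta\tag{7}$$

whenever the pieces of both updates lie in the sets $\operatorname{conv}\mathcal A_j$.

Let $F=L+\lambda\mathcal C$. As a function of the $j$th piece, $rF$ equals (3) plus a constant. Let $g_j$ be the current value of (3) minus its minimum over $\mathcal A_j$. That minimum is at most the average of (3) under a mixture attaining $\check\ell_j(W_j^\star)$. Hence

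$$g_j\ge\ell_j(W_j)-\check\ell_j(W_j^\star)-2\lambda\Big\langle W_j-W_j^\star,\sum_{k\ne j}W_k\Big\rangle .$$

Averaging over $j$ gives

$$\bar g:=\frac1r\sum_jg_j\ge L(W)-\check L(W^\star)+2\lambda\,\mathcal C(W,W-W^\star).$$

Since $\mathcal B$ is positive semidefinite, $2\mathcal B(W,W-W^\star)\ge\mathcal B(W)-\mathcal B(W^\star)$. Together with (7), this yields

$$\begin{aligned}2\mathcal C(W,W-W^\star)&\ge\mathcal C(W)-\mathcal B(W^\star)-\mathcal D(W,W)+2\mathcal D(W,W^\star)\\&\ge\mathcal C(W)-\mathcal B(W^\star)-3\delta .\end{aligned}$$

Thus $\bar g\ge F(W)-\Phi_\lambda-3\lambda\delta$.

Conditional on the current update, one round decreases $F$ in expectation by at least $(\bar g-\eta)/r$. Let $F_t$ be its value after $t$ rounds, and put $\alpha_t=\mathbb EF_t-\Phi_\lambda-3\lambda\delta-\eta$. Then $\alpha_{t+1}\le(1-1/r)\alpha_t$.

By (7) and $\Phi_\lambda\ge0$, we have $\alpha_0\le\Delta_0$, so $\alpha_T\le e^{-T/r}\Delta_0$. Finally, $L+\lambda\mathcal B\le F+\lambda\delta$, which proves (b).

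**Part (c).** Put $J=\check L+\lambda\mathcal B$. For any $W$ feasible in (2) and $0<t<1$,

$$J(W^\star)\le J\big((1-t)W^\star+tW\big)\le(1-t)J(W^\star)+tJ(W)-\lambda t(1-t)\mathcal B(W-W^\star).$$

Rearrange, divide by $t$ and let $t\to0$. This gives $\lambda\mathcal B(W-W^\star)\le J(W)-\Phi_\lambda$. The quantity $\mathcal B(Z)$ depends only on $ZQ$ and vanishes exactly when $ZQ=0$. Both claims follow, using $\check L\le L$.

**Part (d).** Take orthonormal $f_1,\dots,f_r\in\mathbb R^n$. Let $\ell_j=0$, and let $\mathcal A_j$ consist of the two pieces with responses $\pm\tau f_j$. Then $\Phi_\lambda=0$. Every admissible update has $Y^\top Y=\tau^2I$, so $\mathcal B(WP)=\delta$ by (4). Apply (6). ∎

**Corollary 2.** In the running example $M=\mathbf 1\mathbf 1^\top/(r+1)$. Supported updates therefore satisfy

$$\mathcal B(W)=\frac r{r+1}\Big\|\frac1r\sum_jy_j\Big\|^2.\tag{8}$$

Jensen's inequality gives $\Phi_\lambda=\min_y[\check\ell(y)+\lambda\frac r{r+1}\|y\|^2]\le\check\ell(0)$. Apply Theorem 2(b) from $W=0$, with $\lambda=\sqrt r$, $\eta\to0$ and $T/r\to\infty$. The expected loss is at most $\check\ell(0)+o(1)$ and the expected broadcast vanishes.

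Conversely, suppose the worst-case expected broadcast vanishes. For each fixed $\lambda$, Theorem 2(a) gives $\liminf\mathbb EL\ge\min_y[\check\ell(y)+\lambda\|y\|^2/2]$. By lower semicontinuity, the right side tends to $\check\ell(0)$ as $\lambda\to\infty$. ∎

**Proposition 1.** By (4) and $M\preceq I$, we have $\mathcal B(WP-\bar W)\le L(W)$. Since $\sqrt{\mathcal B}$ is a seminorm, $\sqrt{\mathcal B(\bar W)}\le\sqrt{\mathcal B(WP)}+\sqrt{L(W)}$. Take expectations, then apply Jensen's inequality and (6). ∎

## Appendix C: Proof of Theorem 3

We use two published results. Let $\Gamma\in\mathbb R^{q\times N}$ have independent standard Gaussian entries.

- **Gordon (1985).** For a compact set $\Omega$ of unit vectors in $\mathbb R^N$ and a standard Gaussian vector $g$,
$$\mathbb E\min_{\|c\|=1}\max_{w\in\Omega}c^\top\Gamma w\ge\mathbb E\max_{w\in\Omega}g^\top w-\sqrt q .$$
- **Wendel (1962).** The columns of $\Gamma$ lie in a common closed half-space through the origin with probability $\Pr[\operatorname{Bin}(N-1,\frac12)\le q-1]$.

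**Part (a).** Fix an integer $k\ge2$ with $\rho(1-1/k)>2$, and define $\gamma>0$ by

$$2\gamma=\sqrt{(1-1/k)/2}-\sqrt{1/\rho}.$$

Split the neurons into $k$ groups whose sizes differ by at most one. Let $J_i$ be the coordinate projector onto group $i$. Let $\Omega_i$ be the set of nonnegative unit vectors that vanish on group $i$.

We have $\mathbb E\max_{w\in\Omega_i}g^\top w=(1+o(1))\sqrt{n(1-1/k)/2}$. The min-max in Gordon's inequality is a 1-Lipschitz function of $\Gamma$. By Gaussian concentration, with probability tending to one,

$$\min_{\|c\|=1}\max_{w\in\Omega_i}c^\top Uw\ge\gamma\qquad\text{for all }i.$$

The standard Gaussian norm bound also gives $\|U\|_{\rm op}\le2$ with probability tending to one.

On these events, separation shows that $U(\operatorname{conv}\Omega_i)$ contains the ball of radius $\gamma$. Every $v\in\mathbb R^q$ can thus be written as $U\xi$ with $\xi\ge0$, $J_i\xi=0$ and $\|\xi\|\le\|v\|/\gamma$.

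Fix a subdomain $j$, and put $z=W_0x_j$ and $z_+=\operatorname{ReLU}(z)$. For each $i$, choose such a vector $\xi_i$ for $v=t_j-2U(I-J_i)z_+$, and set

$$w_i=2(I-J_i)z_++\xi_i .$$

Then $w_i\ge0$, $J_iw_i=0$, $Uw_i=t_j$ and $\|w_i\|\le(2+4/\gamma)b$. The average $\bar w$ of these vectors satisfies $\bar w\ge2(1-1/k)z_+\ge z$ coordinatewise. Define

$$z_i=w_i-kJ_i(\bar w-z).$$

The subtracted vector is nonnegative and is supported where $w_i$ vanishes. Hence $\operatorname{ReLU}(z_i)=w_i$, and each $z_i$ produces the target. Also $\frac1k\sum_iz_i=z$.

Let $\mathcal A_j$ consist of the pieces with responses $z_i-z$. They all solve subdomain $j$, their average is zero, and their responses are bounded by $b$ times a constant depending only on $\rho$. Corollary 1 proves (a).

**Part (b).** By Wendel's formula, with probability tending to one there is $c\ne0$ with $z:=U^\top c\ge0$. Almost surely $U$ has full row rank, so we may normalise $\|z\|=1$.

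In the running example, take $W_0=zs^\top$ and $t_j=0$. Then $b=1$, and the response $-z$ attains the target. Every response $y_j$ that attains it satisfies

$$z^\top(z+y_j)\le z^\top\operatorname{ReLU}(z+y_j)=c^\top U\operatorname{ReLU}(z+y_j)=0 .$$

Thus $z^\top y_j\le-1$ for all $j$, and the average response has norm at least 1. Equations (8) and (6) finish the proof. ∎

## Appendix D: Proof of Theorem 4

**Construction.** Consider a neuron with pretrained rows $(g,u)$ and update rows $(\beta,\omega)$. Independently for each neuron and each subdomain $j$, draw a pair of rows

$$\begin{cases}\big(g+\beta,\ \frac{u+\omega}{1-\varepsilon}\big)&\text{with probability }1-\varepsilon,\\[3pt]\big(2g-\frac{2(1-\varepsilon)}{\varepsilon}\beta,\ 0\big)&\text{with probability }\varepsilon/2,\\[3pt]\big(0,\ -\frac2\varepsilon\omega\big)&\text{with probability }\varepsilon/2.\end{cases}$$

Let $Z_j$ be the matrix of rows drawn for subdomain $j$, and put

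$$\widetilde W=\sum_j(Z_j-W_0)\Pi_j .$$

**Part (a).** For $a\in V_j$, we have $(W_0+\widetilde W)a=Z_ja$. In the first case the neuron outputs its fine-tuned value divided by $1-\varepsilon$. In the other two cases it outputs zero, using $\sigma(0)=0$ in the third.

**Part (b).** The random pair has mean $(g,u)$. The terms of $\widetilde Wa$ are therefore independent and centred, and their variances add.

Fix $j$, and now let $g,u,\beta,\omega$ denote the inner products of the rows with $\Pi_ja$. The gate coordinate has variance

$$(1-\varepsilon)\beta^2+\frac\varepsilon2\Big(g-\frac{2(1-\varepsilon)}\varepsilon\beta\Big)^2+\frac\varepsilon2g^2\le\frac4\varepsilon\beta^2+\frac{3\varepsilon}2g^2 .$$

For the up coordinate, use $(u+\omega)^2\le(1+\varepsilon)u^2+(1+1/\varepsilon)\omega^2$ and $\varepsilon\le1/2$. Its variance is

$$\frac{(u+\omega)^2}{1-\varepsilon}+\frac2\varepsilon\omega^2-u^2\le\frac5\varepsilon\omega^2+4\varepsilon u^2 .$$

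Sum over neurons and subdomains.

**Part (c).** Apply (b) to each column of $H$ and of $Q$, sum, and divide by $r$. This gives

$$\mathbb E\,\mathcal B(\widetilde W)\le\frac5\varepsilon\sum_j\mathcal B(W\Pi_j)+4\varepsilon\sum_j\mathcal B(W_0\Pi_j).$$

By (5), the two sums are at most $\tau^2m/r$ and $\tau_0^2m/r$. ∎

## Appendix E: Approximate structure

**Nearly orthogonal private parts.** Replace Assumption 1 by the following condition. The $V_j$ have bases $X_j$ for which $E=(I-Q)X$ satisfies $E^\top E=I+N$, where $0\preceq N\preceq\theta I$ and $\theta\le1$. Define $H$, $\tau$ and $\mathcal B$ using these bases.

Now $G=I+K+N$. With $M=I-G^{-1}$,

$$G^{-1}K(K+I)G^{-1}=(M-G^{-1}N)(I-NG^{-1}).$$

This is the matrix of $r\mathcal B$ in the coordinates $Y$. It differs from $M$ by at most $3\theta$ in operator norm. The matrix of $r\mathcal C$ is still $M$ with its diagonal blocks removed.

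All but $\dim\mathcal S$ eigenvalues of $K+N$ are at most $\theta$, so $\operatorname{tr}M\le\dim\mathcal S+\theta p$. Since $\|Y\|_F^2\le\tau^2p$, inequality (7) holds with

$$\delta'=\tau^2(\dim\mathcal S+4\theta p)/r$$

in place of $\delta$. In particular, $|\mathcal B(W)-\mathcal C(W)|\le\delta'$ for supported admissible updates.

The proofs of Corollary 1 and Theorem 2(b) use orthogonality only through (7). The proof of Theorem 2(c) does not use it, and the reflection in Theorem 2(a) preserves $E^\top E$. These statements therefore hold with $\delta'$.

**Activation noise.** A supported admissible update satisfies $\|W\|_F^2\le\|Y\|_F^2\le\tau^2p$. If activations contain noise $\xi$, independent of $W$, with $\mathbb E\,\xi\xi^\top\preceq\nu I$, then $\mathbb E\|W\xi\|^2\le\nu\tau^2p$. For isotropic noise of unit energy, this bound is $\tau^2p/d$.
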